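# Trading Many Correlated Futures with Small Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transaction costs, futures, singular control, shadow prices, asymptotic analysis

**Mathematics Subject Classification (2020):** 91G10, 93E20, 60H30

## Abstract

An agent with power or logarithmic utility consumes and trades any number of correlated futures, paying proportional costs of size $\lambda$. If the covariance matrix is nonsingular and the Merton portfolio has no zero entry, we determine the value function up to $O(\lambda^{4/3})$. The only term of order $\lambda$ is the fee for the initial trade. Under a sign condition on the Merton portfolios of submarkets, we give the coefficient of $\lambda^{2/3}$ in closed form. If the relative fees also avoid finitely many hyperplanes, we construct, for small $\lambda$, an exactly optimal policy starting from the Merton portfolio, and show that its value is a convergent power series in $\lambda^{2/3}$. This policy ranks the contracts, and it trades a contract only when all earlier ones are at their trading boundaries.

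## 1 Introduction

An agent keeps her wealth in a money market account with interest rate $r>0$ and trades $d$ futures contracts with prices

$$F(t)=F(0)+\alpha t+\sigma W(t).$$

Here $W$ is a $d$-dimensional Brownian motion and $\Sigma\triangleq\sigma\sigma^\top$ is nonsingular. Buying or selling one contract of type $i$ costs $\lambda k_i$, where $k_i>0$ is fixed and $\lambda>0$ is small. We write $|y|_k=\sum_i k_i|y_i|$ and $|y|_\Sigma^2=y^\top\Sigma y$.

Utility is $U(C)=C^{1-p}/(1-p)$ for $p>0$, $p\ne1$, and $U(C)=\log C$ for $p=1$. It is discounted at rate $\beta>0$. Set

$$\bar\theta\triangleq\frac1p\Sigma^{-1}\alpha,\qquad s\triangleq|\bar\theta|_\Sigma,\qquad A\triangleq\frac{\beta-r(1-p)}p-\frac{(1-p)s^2}2 .$$

Throughout the paper we assume

$$A>0,\qquad \bar\theta_i\ne0\quad(i=1,\dots,d).\tag{1.1}$$

With initial wealth $x$ and initial position $y$, the value function is

$$v(x,y)\triangleq\sup\mathbb E\int_0^\infty e^{-\beta t}U(C(t))\,dt,\tag{1.2}$$

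the supremum being over solvent policies. When $\lambda=0$, the agent holds $\bar\theta$ contracts per unit of wealth, and we denote the value by $v_0(x)$.

For $d=1$, Janeček and Shreve [8, Theorem 4.8] find the $\lambda^{2/3}$ term of $v$ with an error $O(\lambda^{5/6})$, and the trading boundaries with an error $O(\lambda^{5/12})$. They assume that the no-trade interval contains $\bar\theta$ and shrinks to it, and they expect the errors to be $O(\lambda)$ and $O(\lambda^{2/3})$. Bichuch and Shreve [1] obtain the expansion through the $\lambda^{2/3}$ term for two possibly correlated futures. These are the works closest to ours.

For one stock, expansions of all orders in $\lambda^{1/3}$ are due to Gerhold, Muhle-Karbe and Schachermayer [7] and Choi [5]. For several stocks, Possamaï, Soner and Touzi [14], building on [16], identify the $\lambda^{2/3}$ term through an ergodic control problem. Their ellipticity assumption fails for futures when $d\ge2$, because the ratio of positions to wealth is then driven by noise of rank one. Liu [12] solves a problem with many stocks when utility is exponential and returns are uncorrelated. The recent papers [4] and [9] treat regularity at a fixed cost.

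We prove two theorems. Theorem 4.1 needs only (1.1) and expands $v$ with an error $O(\lambda^{4/3})$, for every $d$. This error cannot be improved in general. Theorem 4.4 needs a sign condition and a strict ordering of the contracts. For small $\lambda$ it gives an exactly optimal policy and convergent series, both for the value and for the region in which the optimal portfolio moves. We know of no earlier expansion of all orders with two or more correlated costly assets. For $d=1$ the extra conditions are automatic, so we remove the assumption in [8] and go beyond the rates expected there. Corollary 4.5 gives the leading coefficient in closed form under the sign condition and a weak ordering. That coefficient is the subject of [8] and [1] when $d\le2$, and we claim no novelty for it in those cases.

Several of our tools are borrowed. The change of measure in Subsection 3.1 comes from Rogers [15] and [8]. The dual bound is of the kind introduced by Cvitanić and Karatzas [6], and Kallsen and Li [10] use approximate shadow prices to prove leading-order asymptotics. Brownian tracking problems appear in [16] and [3]. The use of the analytic implicit function theorem follows [7] and [5]. We add two devices. The first absorbs perturbations into trades that are being made anyway, after which the terms of order $\lambda$ cancel by symmetry. The second reduces the free boundary problem in dimension $d$ to a chain of ordinary differential equations.

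## 2 The model

We use the augmented filtration of $W$. A policy consists of an adapted, right-continuous position $Y$ of finite variation and a progressively measurable, locally integrable consumption rate $C\ge0$. Wealth satisfies

$$dX=Y\cdot dF-\lambda|dY|_k+(rX-C)\,dt,\qquad (X(0-),Y(0-))=(x,y).\tag{2.1}$$

The policy is *solvent* if $X\ge\lambda|Y|_k$ at all times.

We write $\varepsilon\triangleq\lambda^{1/3}$ and $f(\xi)\triangleq\frac p2|\xi|_\Sigma^2$. The symbol $\|\cdot\|_n$ denotes the $L^n$ norm. Constants $K$, $K_n$ and those implicit in $O(\cdot)$ may depend on the market and preference parameters. They do not depend on time, on the sample point or on sufficiently small $\varepsilon$.

## 3 Properties of the value function

### 3.1 Zero transaction cost

Let $\widetilde U(z)=\max_{C>0}\{U(C)-Cz\}$. The maximum is attained at $C=z^{-1/p}$. Merton's value function satisfies

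$$v_0'(x)=(Ax)^{-p},\qquad \beta v_0=\Big(r+\frac p2s^2\Big)xv_0'+\widetilde U(v_0').\tag{3.1}$$

From unit wealth, optimal consumption is $AX_0$, where

$$X_0(t)=\exp\{(r-A+ps^2-s^2/2)t+\bar\theta^\top\sigma W(t)\}.$$

Put $\kappa=1-p$. The process $e^{(A-\beta)t}X_0^\kappa(t)$ is a martingale. On each finite horizon it is the density of a measure $\widehat{\mathbb P}$ under which $\widehat W(t)=W(t)-\kappa\sigma^\top\bar\theta t$ is a Brownian motion. Let $e_\kappa(x)=(e^{\kappa x}-1)/\kappa$, with $e_0(x)=x$, and define

$$\mathcal I(R)\triangleq A\int_0^\infty e^{-At}\,\widehat{\mathbb E}\,e_\kappa(R(t))\,dt$$

for adapted $R$. Whenever this converges absolutely,

$$\mathbb E\int_0^\infty e^{-\beta t}U(AX_0e^R)\,dt=v_0(1)+A^{-p}\mathcal I(R),\tag{3.2}$$

$$\mathbb E\int_0^\infty e^{-\beta t}\widetilde U\big((AX_0e^R)^{-p}\big)dt+A^{-p}=v_0(1)+pA^{-p}\mathcal I(R).\tag{3.3}$$

### 3.2 A dual bound

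**Lemma 3.1** *Let $\Lambda>0$ and $\Gamma$ be continuous processes such that $|\Gamma_i|\le\lambda k_i\Lambda$ and, for some bounded process $\vartheta$,*

$$d\Lambda=-\Lambda(r\,dt+\vartheta\cdot dW),\qquad d\Gamma=-\Lambda(\alpha-\sigma\vartheta)\,dt+d(\text{local martingale}).\tag{3.4}$$

*Then for every solvent $(x,y)$, provided the integral converges absolutely,*

$$v(x,y)\le\mathbb E\int_0^\infty e^{-\beta t}\widetilde U(e^{\beta t}\Lambda)\,dt+\Lambda(0)x+\Gamma(0)\cdot y.$$

PROOF: By the product rule,

$$\Lambda X+\Gamma\cdot Y+\int\Lambda C\,dt+\int\big(\lambda\Lambda|dY|_k-\Gamma\cdot dY\big)\tag{3.5}$$

is a local martingale. For a solvent policy, $\Lambda X+\Gamma\cdot Y$ and both integrals are nonnegative. Hence $\mathbb E\int_0^\infty\Lambda C\,dt\le\Lambda(0)x+\Gamma(0)\cdot y$. Now use $U(C)\le\widetilde U(e^{\beta t}\Lambda)+e^{\beta t}\Lambda C$. ◇

### 3.3 Homotheticity and the Hamilton-Jacobi-Bellman equation

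Scaling the policies shows that $v$ has the form

$$V(x,y)=v_0(\hat x),\qquad \hat x=xe^{-\phi(\theta)},\qquad\theta=y/x.\tag{3.6}$$

Where there is no trading, the Hamilton-Jacobi-Bellman equation is

$$\beta V=(rx+\alpha\cdot y)V_x+\tfrac12|y|_\Sigma^2V_{xx}+\widetilde U(V_x).\tag{3.7}$$

We use it only to construct candidates, and assume no smoothness of $v$.

Let $V$ be a smooth function of the form (3.6). Put $\mathcal D=\theta\cdot\nabla_\theta$, $\psi=\mathcal D\phi$ and $H=A^{-p}\hat x^{1-p}$. Then

$$xV_x=H(1+\psi),\qquad xV_y=-H\nabla\phi,\qquad x^2V_{xx}=H\big[\kappa(1+\psi)^2-(1+\psi)-\mathcal D^2\phi\big].$$

By (3.1), equation (3.7) is therefore equivalent to

$$\tfrac12|\theta|_\Sigma^2\big[\mathcal D^2\phi-(1-2p)\psi-\kappa\psi^2\big]+f(\theta-\bar\theta)=(r+\alpha\cdot\theta)\psi-A\int_1^{(1+\psi)e^{-\phi}}t^{-1/p}dt.\tag{3.8}$$

## 4 Main results

The proofs are in Section 5.

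### 4.1 Arbitrary correlation

Let $B$ be a one-dimensional Brownian motion. For $x\in\mathbb R^d$ and a right-continuous, $B$-adapted process $\eta$ of finite variation with $\eta(0-)=0$, set

$$\xi(t)=x-s\bar\theta B(t)+\eta(t),\qquad J(t)=\int_0^tf(\xi)\,du+\int_{[0,t]}|d\eta|_k.$$

The two terms of $J$ measure displacement and fees. For $0<\rho\le1$, define

$$\mathcal V_\rho(x)\triangleq\inf_\eta\mathbb E\int_{[0,\infty)}e^{-\rho t}dJ(t).\tag{4.1}$$

**Theorem 4.1 (Value function)** *Under (1.1), the limit $a_*\triangleq\lim_{\rho\downarrow0}\rho\mathcal V_\rho(0)$ exists and is positive. Uniformly for $y$ in compact sets,*

$$v(1,y)=v_0(1)-\frac{a_*}{A^{1+p}}\lambda^{2/3}-\frac{|y-\bar\theta|_k}{A^p}\lambda+O(\lambda^{4/3}).\tag{4.2}$$

### 4.2 Ordered contracts

We may renumber the contracts and replace any $F_i$ by $-F_i$. Let $m^j\in\mathbb R^d$ be the Merton portfolio of an agent who may trade only contracts $1,\dots,j$. It is the $\Sigma$-orthogonal projection of $\bar\theta$ on the span of the first $j$ coordinate vectors. Thus $m^0=0$ and $m^d=\bar\theta$. Put

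$$g^j\triangleq m^j-m^{j-1},\qquad\gamma^j\triangleq\alpha-p\Sigma m^j.$$

The $g^j$ are $\Sigma$-orthogonal, and $\gamma_i^j=0$ for $i\le j$.

**Assumption 4.2** *The contracts are signed and numbered so that:*

*(a) $m_i^j>0$ for $1\le i\le j\le d$, and $\gamma_i^j>0$ for $0\le j<i\le d$;*

*(b) $h_1\le\dots\le h_d$, where*

$$h_j\triangleq\left(\frac{3s^2\,k\cdot g^j}{2p\,|g^j|_\Sigma^2}\right)^{1/3}.$$

We call the ordering *strict* if all inequalities in (b) are strict. Note that $h_1>0$, and set $h_0=0$.

**Proposition 4.3** *Suppose that in every submarket formed by a nonempty set of contracts, the Merton position in each of those contracts is positive. Then for every $k$ some numbering satisfies Assumption 4.2. The ordering is strict unless $k$ belongs to a certain finite union of hyperplanes. The hypothesis holds in each of the following cases, where vector inequalities are componentwise:*

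1. *$\alpha>0$ and $\Sigma_{ij}\le0$ for $i\ne j$;*
2. *$\bar\theta>0$ and $(\Sigma^{-1})_{ij}\le0$ for $i\neq j$;*
3. *$d\le2$, $\alpha>0$ and $\bar\theta>0$.*

The first case includes independent futures. The second includes one-factor covariance matrices with positive loadings, when $\bar\theta>0$.

Set $l_j=h_j-h_{j-1}$ and $\Pi=\prod_j[-l_j,l_j]$. This box has the nested faces

$$\Pi_j^\pm=\{\Delta\in\Pi:\Delta_i=\pm l_i\text{ for all }i\le j\}.$$

**Theorem 4.4 (Optimal policy and convergent series)** *Let Assumption 4.2 hold with strict ordering. There is a map*

$$\Theta(\Delta,\varepsilon)=\bar\theta-\varepsilon\sum_{j=1}^d\Delta_j(\bar\theta-m^{j-1})+O(\varepsilon^2),$$

*real analytic near $\Pi\times\{0\}$, with the following properties for all sufficiently small $\lambda=\varepsilon^3>0$.*

*(i) The map $\Theta(\cdot,\varepsilon)$ is one-to-one on $\Pi$, and its image $\mathcal P_\lambda$ contains $\bar\theta$ in its interior.*

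*(ii) If $x>0$ and $y/x\in\mathcal P_\lambda$, there is an optimal policy for which $Y$ is continuous and $Y/X$ stays in $\mathcal P_\lambda$. It buys contract $j$ only on $\Theta(\Pi_j^+,\varepsilon)$ and sells it only on $\Theta(\Pi_j^-,\varepsilon)$.*

*(iii) The function $v(1,\Theta(\Delta,\varepsilon))$ extends analytically to a neighborhood of $\Pi\times\{0\}$. Moreover, $v(1,\bar\theta)$ is the sum of a convergent power series in $\lambda^{2/3}$.*

For $d\ge2$ we do not assert that $\mathcal P_\lambda$ is the entire no-trade region.

**Corollary 4.5 (Leading coefficient)** *Under Assumption 4.2, whether or not the ordering is strict,*

$$a_*=\Big(\frac{9ps^4}{32}\Big)^{1/3}\sum_{j=1}^d\big(|g^j|_\Sigma\;k\cdot g^j\big)^{2/3}.\tag{4.3}$$

### 4.3 One contract

**Corollary 4.6** *Let $d=1$, $k=1$ and $\alpha>0$. Set*

$$\omega=\Big(\frac{3\bar\theta\lambda}{2p}\Big)^{1/3},\qquad A_1=\frac{A-r}{s^2},\qquad A_2=\frac A{s^2}.$$

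*For small $\lambda$, the endpoints of the no-trade interval are convergent power series in $\omega$, of the form*

$$\bar\theta\Big(1\pm\omega-\frac23A_1\omega^2+O(\omega^3)\Big).$$

*Furthermore, $v(1,\bar\theta)=v_0(e^{-\bar\phi})$, where*

$$\bar\phi=\frac p{2A_2}\Big[\omega^2+\Big(E-\frac{1-p}{4A_2}\Big)\omega^4+O(\omega^6)\Big],\qquad E=-\frac43+\frac{8(p-A_1)}{15}+\frac{28A_1^2}{45}-\frac{3A_2}{10}.$$

**Remark 4.7** If $p=1$ and $r=\beta$, then $E<0$ and $v(1,\bar\theta)=v_0(1)-\bar\phi/\beta$. The remainder in (4.2) is then exactly of order $\lambda^{4/3}$.

## 5 Proofs

### 5.1 Estimates for the tracking problem

In this subsection, constants do not depend on $\rho$ or $x$. We write $\mathcal V=\mathcal V_\rho$ and $a_\rho=\rho\mathcal V(0)$. The function $\mathcal V$ is convex and satisfies $|\mathcal V(x)-\mathcal V(x')|\le|x-x'|_k$. Resetting $\xi$ to zero at integer times shows that $a_\rho\le K$.

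**Lemma 5.1** *Problem (4.1) has a unique optimal control. There is a constant $K_0$ such that the optimal state satisfies $|\xi(t)|\le K_0$ for all $t\ge0$.*

PROOF: Existence follows from a standard convexity argument (cf. [13]). Because $f$ is uniformly convex, a minimizing sequence is Cauchy in $L^2(e^{-\rho t}dt\otimes d\mathbb P)$. Take a subsequence that converges almost everywhere. By Helly's theorem and Fatou's lemma, the limit has a right-continuous adapted version of finite variation, whose cost is at most the infimum. Strict convexity gives uniqueness.

By dynamic programming, the optimal control satisfies

$$\mathcal V(\xi(t))=\mathbb E_t\int_{(t,\infty)}e^{-\rho(u-t)}dJ(u).\tag{5.1}$$

Consequently,

$$\mathcal N(t)\triangleq\mathcal V(\xi(t))+J(t)-\rho\int_0^t\mathcal V(\xi)\,du\tag{5.2}$$

is a martingale. Itô's formula for mollifications of the convex function $\mathcal V$ shows that $\mathcal V(\xi)+\int|d\eta|_k$ is a submartingale. Subtracting $\mathcal N$, we find that $\int(\rho\mathcal V-f)(\xi)\,du$ is a continuous submartingale of finite variation, hence nondecreasing. By right-continuity,

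$$f(\xi)\le\rho\mathcal V(\xi)\le K+|\xi|_k$$

at all times. This bounds $\xi$. ◇

Let $N_i(t)$ be the variation of the optimal $\eta_i$ on $(0,t]$. Put $c=1/(2K_0+1)$, so that the jumps of $cN_i$ are less than one. The next lemma is where we use $\bar\theta_i\ne0$.

**Lemma 5.2** *In a filtration in which $B$ is a Brownian motion, let $G$ be an Itô process with drift $G'$ and diffusion coefficient $G''$. Suppose*

$$d\delta_i=dG_i-c\,\delta_i(t-)\,dN_i,\qquad i=1,\dots,d.$$

*If $G=0$ and $\delta(0)$ is deterministic, then $\mathbb E\int_0^\infty|\delta|^2dt\le K|\delta(0)|^2$. If $\delta(0)=0$, then for $n\ge2$ and all integers $j\ge0$,*

$$\Big\|\sup_{[j,j+1]}|\delta|\Big\|_n\le K_n\sup_t\big(\|G'(t)\|_n+\|G''(t)\|_n\big).$$

PROOF: Let $t\geq j$ and $\bar G=G_i-G_i(j)$. Solving the linear equation shows that $\delta_i(t)-\bar G(t)$ is a weighted average of $\delta_i(j)$ and of the values of $-\bar G$ on $[j,t]$. The weight of $\delta_i(j)$ is at most $e^{-c(N_i(t)-N_i(j))}$. Hence

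$$|\delta_i(t)|\le e^{-c(N_i(t)-N_i(j))}|\delta_i(j)|+2\max_{[j,t]}|\bar G|.$$

Since $\xi$ is bounded,

$$N_i(j+1)-N_i(j)\ge\big(s|\bar\theta_i|\,|B(j+1)-B(j)|-2K_0\big)^+.\tag{5.3}$$

The right-hand side is independent of the past and is positive with positive probability. Thus, for a constant $c_n<1$,

$$\|\delta_i(j+1)\|_n\le c_n\|\delta_i(j)\|_n+2\Big\|\max_{[j,j+1]}|\bar G|\Big\|_n.$$

Iteration and the Burkholder-Davis-Gundy inequality give both assertions. ◇

From now on the tracking problem starts at $x=0$ unless stated otherwise. A functional of a Brownian motion is *odd* if it changes sign when the Brownian motion does, and *even* if it is unchanged. Integrable odd functionals have mean zero.

**Lemma 5.3** *There are a continuous process $q$ with $|q_i|\le k_i$ and a process $Z$ with $|Z|\le K$ such that*

$$dq=(\rho q+p\Sigma\xi)\,dt+Z\,dB,\tag{5.4}$$

$$\int_0^t\big(s\bar\theta\cdot Z-f(\xi)\big)du=J(t)+O(1+\rho t)+\int_0^tO(1)\,dB.\tag{5.5}$$

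*The processes $\xi,\eta,q$ are odd, and $N,Z$ are even. The limit $a_*$ exists and is positive, and*

$$\mathbb EJ(t)=a_*t+O(1+\rho t),\qquad\|J(t)-a_*t\|_4=O(1+\sqrt t+\rho t).\tag{5.6}$$

*The increments of $J$ over unit intervals are bounded in every $L^n$.*

PROOF: We first show that $\nabla\mathcal V$ is Lipschitz, uniformly in $\rho$. Let $\eta$ be optimal from an arbitrary $x$. Let $\delta$ be as in Lemma 5.2 with $G=0$ and $\delta(0)=y$, where $|y|\le1$. From $x\pm y$, use the controls $\eta\pm(\delta-y)$. Since $|c\delta_i|\le1$,

$$|d\eta_i+d\delta_i|+|d\eta_i-d\delta_i|=2|d\eta_i|.$$

Therefore

$$0\le\mathcal V(x+y)+\mathcal V(x-y)-2\mathcal V(x)\le2\,\mathbb E\int_0^\infty f(\delta)\,dt\le K|y|^2,$$

which proves the claim.

Return to $x=0$ and define

$$q(t)=-\mathbb E_t\int_t^\infty e^{-\rho(u-t)}p\Sigma\xi(u)\,du.$$

Martingale representation gives (5.4). Shifting the state in (5.1) by $y$, with the same future control, gives

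$$\mathcal V(\xi(t)+y)\le\mathcal V(\xi(t))-q(t)\cdot y+f(y)/\rho.$$

So $q=-\nabla\mathcal V(\xi)$ and $|q_i|\le k_i$. It also follows that $|q(t)-q(u)|\le K|\xi(t)-\xi(u)|$. Comparing the absolutely continuous parts of the quadratic variations yields $|Z|\le K$. The parities follow from uniqueness of the optimal control.

The cost of $(1+u)\eta$ is least at $u=0$. Differentiating in $u$ and using Fubini's theorem and optional projection, we obtain

$$\mathbb E\int e^{-\rho t}\big(|d\eta|_k-q\cdot d\eta\big)=0.$$

Hence $q\cdot d\eta=|d\eta|_k$, and the product rule gives

$$d(q\cdot\xi)=dJ+\big(\rho\, q\cdot\xi+f(\xi)-s\bar\theta\cdot Z\big)dt+(\xi\cdot Z-s\bar\theta\cdot q)\,dB.$$

This proves (5.5) and the bound on the increments of $J$.

Because $\mathcal V(\xi)-\mathcal V(0)$ is bounded, (5.2) implies

$$J(t)-a_\rho t=\mathcal N(t)-\mathcal N(0)+O(1+\rho t).$$

The increments of $\mathcal N$ over intervals of length at most one are bounded in $L^4$. Burkholder's inequality now gives (5.6) with $a_\rho$ in place of $a_*$.

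Using this control at another discount rate $\rho'$, we find

$$a_{\rho'}\le\rho'^2\int_0^\infty e^{-\rho't}\,\mathbb EJ(t)\,dt\le a_\rho+K(\rho+\rho').$$

The roles of $\rho$ and $\rho'$ can be exchanged. So $a_*$ exists and $a_\rho=a_*+O(\rho)$, which proves (5.6). Positivity follows from (5.3) and (5.6). ◇

### 5.2 Proof of Theorem 4.1

Norms and parities now refer to $\widehat{\mathbb P}$ and $\widehat W$.

**Lemma 5.4** *Let $R=M-\frac\kappa2\langle M\rangle-L$, where $M=\int O(\varepsilon)\cdot d\widehat W$. Suppose that for some constant $a$ and every $n$,*

$$\|L(t)-a\varepsilon^2t\|_4=O(\varepsilon^3(1+t)),\qquad\widehat{\mathbb E}\sup_{u\le t}e^{n|L(u)|}\le K_ne^{K_n\varepsilon t}.\tag{5.7}$$

*Then $\mathcal I(R)=-A\int_0^\infty e^{-At}\,\widehat{\mathbb E}L(t)\,dt+O(\varepsilon^4)$.*

PROOF: Let $\mathcal E$ be the stochastic exponential of $\kappa M$. At time $t$,

$$\widehat{\mathbb E}e_\kappa(R)=\widehat{\mathbb E}[\mathcal E\,e_\kappa(-L)]=-\widehat{\mathbb E}L-\widehat{\mathbb E}\big[(\mathcal E-1)(L-a\varepsilon^2t)\big]+O\big(\widehat{\mathbb E}[\mathcal EL^2e^{|\kappa L|}]\big).$$

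We have $\|\mathcal E-1\|_2\le K\varepsilon\sqrt t\,e^{K\varepsilon^2t}$ and $\|\mathcal E\|_4\le e^{K\varepsilon^2t}$. By Hölder's inequality, the last two terms are $O(\varepsilon^4(1+t)^2e^{K\varepsilon t})$. Integrate in $t$. ◇

Put $\mathbf n=\sigma^\top\bar\theta/s$. We apply Subsection 5.1 with $\rho=\varepsilon^2$ and $B(t)=\varepsilon^{-1}\mathbf n\cdot\widehat W(\varepsilon^2t)$. We then return to calendar time, writing $\xi(t)$ for $\xi(t/\varepsilon^2)$, and likewise for $\eta,N,J,q,Z$. Thus

$$d\xi=-\varepsilon^{-1}\bar\theta\bar\theta^\top\sigma\,d\widehat W+d\eta,\qquad dq=(q+\varepsilon^{-2}p\Sigma\xi)\,dt+\varepsilon^{-1}Z\,\mathbf n\cdot d\widehat W.\tag{5.8}$$

Define

$$L_1=\varepsilon^4J,\qquad L_2(t)=\varepsilon^2\int_0^t\big(s\bar\theta\cdot Z-f(\xi)\big)du.$$

By (5.5), (5.6) and the bound $|L_2(t)|\le K\varepsilon^2t$, both processes satisfy (5.7) with $a=a_*$, and

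$$\widehat{\mathbb E}L_i(t)=a_*\varepsilon^2t+O(\varepsilon^4(1+t)).\tag{5.9}$$

**Lower bound.** We first take $y=\bar\theta$. If the agent consumes $AX$ and does not trade, then $\theta=Y/X$ satisfies

$$d\theta=\mu(\theta)\,dt-\theta\theta^\top\sigma\,d\widehat W,\qquad\mu(\theta)=\theta\big(A-r+\theta^\top\Sigma(\theta-\bar\theta)\big).\tag{5.10}$$

Let $\chi$ be the projection on the ball of radius $1/\varepsilon$. Define $\theta=\bar\theta+\varepsilon\xi+\varepsilon^2\chi(\delta)$, where $\delta(0)=0$ and $\delta$ solves the Lipschitz equation

$$\varepsilon^2d\delta=\mu(\theta)\,dt-(\theta\theta^\top-\bar\theta\bar\theta^\top)\sigma\,d\widehat W-c\varepsilon^2\operatorname{diag}(\delta(t-))\,dN.$$

Let $\delta^0(0)=0$ and

$$\varepsilon^2d\delta^0=\mu(\bar\theta)\,dt-\varepsilon(\xi\bar\theta^\top+\bar\theta\xi^\top)\sigma\,d\widehat W-c\varepsilon^2\operatorname{diag}(\delta^0(t-))\,dN.$$

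The process $\delta^0$ is even.

Since $\theta-\bar\theta=O(\varepsilon)$, both equations have bounded forcing coefficients on the time scale of Lemma 5.2. The coefficients differ by $O(\varepsilon(1+|\delta|))$, and $|\chi(\delta)-\delta|\le\varepsilon|\delta|^2$. That lemma therefore shows that the supremum of

$$|\delta|+|\delta^0|+\varepsilon^{-1}|\chi(\delta)-\delta^0|\tag{5.11}$$

over any interval $[j\varepsilon^2,(j+1)\varepsilon^2]$ is bounded in every $L^n$. In particular, $\tau=\inf\{t:|\delta(t)|\ge1/\varepsilon\}$ satisfies

$$\widehat{\mathbb P}\{\tau\le t\}=O(\varepsilon^8(1+t)).\tag{5.12}$$

Until $\tau$, the process $\theta$ satisfies (5.10) with the additional term $d\pi$, where

$$d\pi_i=\varepsilon\,d\eta_i-c\varepsilon^2\chi_i(\delta(t-))\,dN_i.$$

Because $c\varepsilon|\chi_i|\le1$, the correction never reverses a trade. Hence

$$|d\pi_i|=\varepsilon\,dN_i-c\varepsilon^2\chi_i(\delta(t-))\,d\eta_i.\tag{5.13}$$

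For all $t\ge0$, set

$$\Phi=\lambda(1+\varepsilon^2)\int|d\pi|_k,\qquad M=\int(\theta-\bar\theta)^\top\sigma\,d\widehat W,\qquad L=\int f(\theta-\bar\theta)\,dt+\Phi.$$

Let $R=M-\frac\kappa2\langle M\rangle-L$ and $X=X_0e^R$. Until $\tau$, hold $Y=\theta X$ and consume $AX$. Itô's formula gives

$$dX=Y\cdot dF+(r-A)X\,dt-X(t-)\,d\Phi',\qquad dY=X\,d\pi-Y(t-)\,d\Phi',$$

where $\Phi'$ is $\Phi$ with each jump $u$ replaced by $1-e^{-u}$. Since $d\Phi'=(1+O(\lambda))\,d\Phi$, the factor $1+\varepsilon^2$ ensures that $\lambda|dY|_k\le X(t-)\,d\Phi'$. True wealth is thus at least $X$, and the policy is solvent. At $\tau$, close the position and consume $rX(\tau)/2$ forever.

Sum (5.11) and the increments of $N$ over the intervals of length $\varepsilon^2$. With (5.13), this gives, in $L^4$,

$$L=L_1+\Big[\varepsilon^3\int p\,\xi^\top\Sigma\delta^0\,dt-c\varepsilon^5\sum_ik_i\int\delta_i^0(t-)\,d\eta_i\Big]+O(\varepsilon^4(1+t)).$$

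The bracket is odd and is $O(\varepsilon^3(1+t))$ in $L^4$. Also, $0\le L\le K\varepsilon^2t+4L_1$. So (5.7) holds, and Lemma 5.4 and (5.9) give

$$\mathcal I(R)=-a_*\varepsilon^2/A+O(\varepsilon^4).$$

The utility of our policy differs from (3.2) only through what happens after $\tau$. The difference is at most

$$K\sum_{j\ge0}e^{-Aj}\,\widehat{\mathbb E}\Big[\mathbb I_{\{\tau\le j+1\}}\sup_{u\le j+1}e^{K|R(u)|}\Big].$$

This is $O(\varepsilon^4)$ by (5.7), (5.12) and the Cauchy-Schwarz inequality. The lower bound in (4.2) follows for $y=\bar\theta$.

For other $y$, an initial trade leads to $(x',x'\bar\theta)$ with $x'=1-\lambda|y-\bar\theta|_k+O(\lambda^2)$, and we scale the policy by $x'$.

**Upper bound.** Let $q_i^\circ=-k_i\operatorname{sgn}(y_i-\bar\theta_i)$ and

$$\tilde q(t)=q^\circ+\min(t/\varepsilon^2,1)\,(q(t)-q^\circ).$$

Then $|\tilde q_i|\le k_i$. The process $\tilde q$ satisfies the second equation in (5.8) with bounded processes $\tilde\xi,\tilde Z$ that agree with $\xi,Z$ after time $\varepsilon^2$.

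For small $\varepsilon$, the linear equation

$$p\Sigma\zeta=\varepsilon p\Sigma\tilde\xi-\varepsilon^2(s+\alpha\cdot\zeta/s)\tilde Z+\varepsilon^3(1-r)\tilde q\tag{5.14}$$

has a unique solution $\zeta=\varepsilon\tilde\xi-\varepsilon^2s(p\Sigma)^{-1}\tilde Z+O(\varepsilon^3)$. Take

$$\vartheta=p\sigma^\top(\bar\theta+\zeta),\qquad\Lambda(0)=A^{-p},\qquad\Gamma=\lambda\Lambda\tilde q,$$

with $\Lambda$ given by the first equation in (3.4). By the product rule and (5.14), the $\mathbb P$-drift of $\Gamma$ is $\Lambda p\Sigma\zeta=-\Lambda(\alpha-\sigma\vartheta)$. Thus (3.4) holds.

We have $e^{\beta t}\Lambda=(AX_0e^R)^{-p}$, where now

$$R=\int\zeta^\top\sigma\,d\widehat W+\int\big(\bar\theta^\top\Sigma\zeta+f(\zeta)\big)dt.$$

Use (5.14) and the equation for $\tilde q$ to rewrite $\bar\theta^\top\Sigma\zeta\,dt$. This gives $R=M-\frac\kappa2\langle M\rangle-L$, where

$$M=\int\zeta'^\top\sigma\,d\widehat W,\qquad\zeta'=\zeta-\varepsilon^2\frac{\bar\theta\cdot\tilde Z}{ps}\,\bar\theta,$$

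$$pL(t)=\lambda\bar\theta\cdot(q^\circ-\tilde q(t))+\int_0^t\Big[\varepsilon^2\Big(s+\frac{\alpha\cdot\zeta}s\Big)\bar\theta\cdot\tilde Z+\lambda r\bar\theta\cdot\tilde q-pf(\zeta)-\kappa f(\zeta')\Big]du.$$

In the integrand, the term of order $\varepsilon^2$ is $s\bar\theta\cdot\tilde Z-f(\tilde\xi)$. The term of order $\varepsilon^3$ is a linear combination of the $\tilde q_i$ and the products $\tilde\xi_i\tilde Z_j$, so it is odd after time $\varepsilon^2$. The interval $[0,\varepsilon^2]$ contributes $O(\varepsilon^4)$ to the integral. Therefore

$$pL(t)=\lambda\bar\theta\cdot(q^\circ-\tilde q(t))+L_2(t)+\big(\text{an odd term of size }O(\varepsilon^3t)\big)+O(\varepsilon^4(1+t)).$$

In particular, (5.7) holds. Since $\widehat{\mathbb E}\tilde q(t)=0$ for $t\ge\varepsilon^2$, Lemma 5.4 gives

$$p\,\mathcal I(R)=-a_*\varepsilon^2/A-\lambda\bar\theta\cdot q^\circ+O(\varepsilon^4).$$

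Lemma 3.1 and (3.3) now yield

$$v(1,y)\le v_0(1)-A^{-1-p}a_*\varepsilon^2+A^{-p}\lambda\,q^\circ\cdot(y-\bar\theta)+O(\varepsilon^4).$$

This is the upper bound in (4.2). ◇

### 5.3 Proof of Proposition 4.3

Whenever the $g^j$ are nonzero, expanding $\Sigma^{-1}k$ in this orthogonal basis gives

$$s^2k=\frac23\sum_jh_j^3\,p\Sigma g^j=\frac23\sum_j(h_j^3-h_{j-1}^3)\gamma^{j-1}.\tag{5.15}$$

Here we used $p\Sigma g^j=\gamma^{j-1}-\gamma^j$ and $\gamma^d=0$. Under (a), the vectors $\gamma^0,\dots,\gamma^{d-1}$ form a basis, and (b) says that $k$ has nonnegative coordinates in it.

For a set $I$ of contracts, define $m^I$ and $\gamma^I$ in the same way as $m^j$ and $\gamma^j$. For $i\notin I$, we have $m_i^{I\cup\{i\}}>0$ and

$$0<p\,|m^{I\cup\{i\}}-m^I|_\Sigma^2=m_i^{I\cup\{i\}}\gamma_i^I.$$

So (a) holds for every numbering.

We choose the numbering one contract at a time, starting with the remainder $k$. The rule is the one used in the inverse scale space method [2]. Suppose $j-1$ contracts have been chosen, and the remainder is nonnegative and vanishes on them. Subtract from it the largest multiple of $\gamma^{j-1}$ that leaves it nonnegative. Give the number $j$ to an unchosen contract whose entry is now zero.

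After $d$ steps, $k$ is a nonnegative combination of $\gamma^0,\dots,\gamma^{d-1}$. If a coefficient vanishes, then $k$ lies in the span of $d-1$ of the finitely many vectors $\gamma^I$.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse with positive diagonal. Case 1 follows, because the entries of $m^I$ on $I$ are $\Sigma_{II}^{-1}\alpha_I/p$. In case 2, with $P=\Sigma^{-1}$ and $I'$ the complement of $I$, these entries are

$$\bar\theta_I-P_{II'}P_{I'I'}^{-1}\bar\theta_{I'}\ge\bar\theta_I.$$

Case 3 is immediate. ◇

### 5.4 The limiting polynomial

In Subsections 5.4–5.6, Assumption 4.2 holds with strict ordering.

Put $y_0=x$, $\bar\theta_0=1$ and

$$u_j=\frac1\varepsilon\log\frac{y_{j-1}\bar\theta_j}{y_j\bar\theta_{j-1}},\qquad z_j=u_1+\dots+u_j,\qquad\text{so that}\quad\theta_j=\bar\theta_je^{-\varepsilon z_j}.$$

Write $u_{>j}=(u_{j+1},\dots,u_d)$, $\partial_j=\partial/\partial u_j$ and $\partial_{d+1}=0$. Define linear coordinates $S$ and $\Delta$ by

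$$(\bar\theta_1z_1,\dots,\bar\theta_dz_d)=\sum_jS_jg^j=\sum_j\Delta_j(\bar\theta-m^{j-1}),\qquad S_j=\Delta_1+\dots+\Delta_j.\tag{5.16}$$

Let $a_0=\frac p2\sum_jh_j^2|g^j|_\Sigma^2$, which equals the right-hand side of (4.3). We seek a candidate (3.6) with

$$\phi=\varepsilon^2(a_0+s^2\nu)/A+\varepsilon^4w(u),$$

where $\nu$ is a constant.

Since $\mathcal D=-\varepsilon^{-1}\partial_1$, equation (3.8), divided by $\varepsilon^2$, takes the form

$$\partial_1^2w=\mathcal H(u,w,\partial_1w,\nu,\varepsilon).\tag{5.17}$$

The function $\mathcal H$ is analytic, including at $\varepsilon=0$. At $\varepsilon=0$ the equation reads

$$\frac{s^2}2\partial_1^2w+\frac p2\sum_j|g^j|_\Sigma^2S_j^2=a_0+s^2\nu.\tag{5.18}$$

In the rest of the paper, $q$ denotes the normalized marginal value of the contracts:

$$q_j\triangleq\frac{V_{y_j}}{\lambda V_x}=\frac{\partial_jw-\partial_{j+1}w}{\theta_j(1-\varepsilon^3\partial_1w)}.\tag{5.19}$$

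Because $\partial_1S_j=1$, the polynomial

$$w^0=\frac p{s^2}\sum_j|g^j|_\Sigma^2\Big(\frac{h_j^2S_j^2}2-\frac{S_j^4}{12}\Big)$$

solves (5.18) with $\nu=0$. At $\varepsilon=0$, $q$ is the gradient of $w$ with respect to the vector in (5.16). Hence

$$q^0=s^{-2}\sum_j\big(h_j^2S_j-S_j^3/3\big)\,p\Sigma g^j.$$

Put $D_j=h_j-S_j$ and $\Psi_j=h_jD_j^2-D_j^3/3$, with $\Psi_0=0$. Then $h_j^2S_j-S_j^3/3=\frac23h_j^3-\Psi_j$, and (5.15) gives

$$k_j-q_j^0=s^{-2}\sum_{i\le j}\gamma_j^{i-1}(\Psi_i-\Psi_{i-1}).\tag{5.20}$$

On $\Pi$, the number $D_j=\sum_{i\le j}(l_i-\Delta_i)$ is the $\ell^1$ distance to $\Pi_j^+$. It is nondecreasing in $j$ and lies in $[0,2h_j]$. The function $hD^2-D^3/3$ is nondecreasing in $h$, and in $D\in[0,2h]$. So every term in (5.20) is nonnegative, and $\Psi_j\ge h_jD_j^2/3$. Therefore

$$k_j-q_j^0\ge D_j^2/K\quad\text{on }\Pi.\tag{5.21}$$

Since $q^0(-\Delta)=-q^0(\Delta)$, the corresponding bound holds for $k_j+q_j^0$ and $\Pi_j^-$.

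By (5.16), with the convention $m_0^0=1$,

$$u_j=\frac{m_{j-1}^{j-1}}{\bar\theta_{j-1}}\Delta_j+(\text{a linear function of }\Delta_{>j}),\qquad z_j=S_j+(\text{a linear function of }\Delta_{>j}).\tag{5.22}$$

The map $\Delta\mapsto u$ is thus triangular with positive diagonal. In the variables $u$, the box $\Pi$ is given by inequalities

$$b_j^{0,-}(u_{>j})\le u_j\le b_j^{0,+}(u_{>j}).$$

The functions $b_j^{0,\pm}$ are affine and correspond to $\Delta_j=\pm l_j$.

### 5.5 Solving the free boundary problem

Given $w$ and functions $b_j^\pm(u_{>j})$, let $q_j^\pm(u_j,\dots,u_d)$ be obtained from $q_j$ by substituting in turn $u_1=b_1^\pm,\dots,u_{j-1}=b_{j-1}^\pm$. We impose, for both signs,

$$q_j^\pm=\pm k_j\quad\text{and}\quad\partial_jq_j^\pm=0\qquad\text{at }u_j=b_j^\pm(u_{>j}).\tag{$C_j$}$$

By (5.20), the functions $w^0$ and $b_j^{0,\pm}$ satisfy all these conditions at $\varepsilon=0$.

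Below, "analytic" means real analytic in a neighborhood of the set on which the $u$-variables are arbitrary and all parameters vanish. On any compact set of $u$-variables, such a function is defined for all small parameters. Local solutions given by the implicit function theorem fit together by uniqueness. A differential equation with a global solution at zero parameters has solutions that are analytic in this sense.

**Proposition 5.5** *There are analytic functions $\nu(\varepsilon)$, $w(u,\varepsilon)$ and $b_j^\pm(u_{>j},\varepsilon)$ that satisfy (5.17) and $(C_1),\dots,(C_d)$. At $\varepsilon=0$ they equal $0$, $w^0$ and $b_j^{0,\pm}$. Moreover,*

$$\nu(-\varepsilon)=\nu(\varepsilon),\qquad w(-u,-\varepsilon)=w(u,\varepsilon).\tag{5.23}$$

PROOF: For $j=1,\dots,d$ we construct an analytic family $w_j(u;c,\nu,\varepsilon)$, with $c=(c_0,c_1)\in\mathbb R^2$, together with analytic boundaries of index less than $j$. The family will satisfy (5.17) and $(C_1),\dots,(C_{j-1})$. At $\varepsilon=0$ its boundaries will be the $b_i^{0,\pm}$, and

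$$w_j(u;c,\nu,0)=w^0+c_0+c_1z_j+\nu z_j^2.\tag{5.24}$$

For $j=1$, solve (5.17) in $u_1$, with $w=w^0+c_0$ and $\partial_1w=\partial_1w^0+c_1$ at $u_1=0$. Equation (5.18) gives (5.24).

Suppose $w_j$ has been constructed and $j<d$. The conditions already satisfied contain no derivatives with respect to $u_{>j}$. They therefore remain true if $c$ is replaced by a function of $u_{>j}$. With $c'=\partial_{j+1}c$, the only change in formula (5.19) for $q_j$ is that

$$\partial_{j+1}w=\partial_{j+1}w_j+\partial_cw_j\cdot c'.$$

We regard $(C_j)$ as four analytic equations for $(c_0',c_1',b_j^+,b_j^-)$, given $(u_{>j},c,\nu,\varepsilon)$. At $\varepsilon=0$,

$$\bar\theta_j(q_j-q_j^0)=(c_1-c_0')+(2\nu-c_1')z_j.\tag{5.25}$$

So $c'=(c_1,2\nu)$, $b_j^\pm=b_j^{0,\pm}$ is a solution there.

We check the Jacobian at zero parameters. The two equations $q_j^\pm=\pm k_j$ have zero derivative with respect to $b_j^\pm$. Their derivative with respect to $c'$ is

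$$-\frac1{\bar\theta_j}\begin{pmatrix}1&z_j^+\\1&z_j^-\end{pmatrix},$$

where $z_j^\pm$ are the values of $z_j$ at the two contact points. By (5.22), $z_j^+-z_j^-=2h_j\ne0$.

The two equations $\partial_jq_j^\pm=0$ have a diagonal derivative with respect to $(b_j^+,b_j^-)$. Its entries are nonzero. Indeed, when $\Delta_i=l_i$ for $i<j$, (5.20) reduces to

$$k_j-q_j^0=s^{-2}\gamma_j^{j-1}\big(h_jD_j^2-D_j^3/3\big),$$

and the other sign is symmetric. The Jacobian is thus block triangular and invertible.

The implicit function theorem gives analytic $b_j^\pm$ and an analytic equation

$$\partial_{j+1}c=\mathcal G_j(u_{>j},c,\nu,\varepsilon).$$

Solve it in $u_{j+1}$, with $c=\tilde c$ at $u_{j+1}=0$. Substitute the solution in $w_j$ and in all the boundaries. This defines $w_{j+1}$, with parameter $\tilde c$. At $\varepsilon=0$,

$$c_1=\tilde c_1+2\nu u_{j+1},\qquad c_0=\tilde c_0+\tilde c_1u_{j+1}+\nu u_{j+1}^2.$$

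Since $z_{j+1}=z_j+u_{j+1}$, this proves (5.24) for $j+1$.

For $j=d$, take $c_0=0$ and regard $(C_d)$ as four equations for $(c_1,\nu,b_d^+,b_d^-)$. Formula (5.25) holds with $c'=0$, so the Jacobian is invertible for the same reason. We obtain these four numbers as analytic functions of $\varepsilon$.

Finally, change the signs of $u$, $\varepsilon$ and $c_1$, and replace $b_j^\pm$ by $-b_j^\mp$. This leaves $\theta$, $\phi$ and (5.17) unchanged, reverses the sign of $q$, and preserves each $(C_j)$ and each initial condition. Uniqueness at every step gives (5.23). ◇

### 5.6 Proof of Theorem 4.4

Let $V$ be the candidate given by Proposition 5.5. For $\Delta\in\Pi$, define $u_d,\dots,u_1$ in turn by taking $u_j$ affine in $\Delta_j$, with the values $b_j^\pm(u_{>j},\varepsilon)$ at $\Delta_j=\pm l_j$. This map is analytic and agrees with (5.22) at $\varepsilon=0$. Set $\Theta_j=\bar\theta_je^{-\varepsilon z_j}$.

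The expansion of $\Theta$ follows from (5.16). For small $\varepsilon$, we have $b_j^-<b_j^+$ on the relevant compact sets and $b_j^-(0,\varepsilon)<0<b_j^+(0,\varepsilon)$. This proves (i).

Let $\mathcal K$ be the cone $\{x>0,\ y/x\in\mathcal P_\lambda\}$, and let $\mathcal M_j^\pm$ be its face corresponding to $\Pi_j^\pm$. Put $\mathcal M_0^\pm=\mathcal K$. We show that $v=V$ on $\mathcal K$ by constructing the policy in (ii). Assertion (iii) then follows from Proposition 5.5, since (5.23) makes $\phi(\bar\theta)$ an even function of $\varepsilon$.

**Step 1: Directions of trade.** The face $\mathcal M_j^\pm$ is a graph over $(y_j,\dots,y_d)$. Let $T_j^\pm$ be its tangent vector along which $y_{j+1},\dots,y_d$ are fixed. We claim that it can be normalized so that

$$T_j^\pm=(1,\ m^j+O(\varepsilon)).\tag{5.26}$$

For $j=d$, the tangent is $(1,\theta)$. For $j<d$, only $\Delta_{j+1}$ varies along it. By (5.16),

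$$\frac{dz_i}{d\Delta_{j+1}}=1-\frac{m_i^j}{\bar\theta_i}+O(\varepsilon).$$

Since $y_{j+1}$ is fixed, $d\log x=\varepsilon\,dz_{j+1}$ and $d\log y_i=\varepsilon(dz_{j+1}-dz_i)$. This gives (5.26). In particular, the components of $T_j^\pm$ along $y_1,\dots,y_j$ are positive.

**Step 2: Trading leaves $\nabla V$ unchanged.** Let $\mathbf e_0,\dots,\mathbf e_d$ be the coordinate vectors of $(x,y)$, and set $n_j^\pm=\mathbf e_j\mp\lambda k_j\mathbf e_0$. A purchase of contract $j$ moves the state along $n_j^+$, and a sale moves it along $-n_j^-$. Put

$$G_j^\pm=n_j^\pm\cdot\nabla V=\lambda V_x(q_j\mp k_j).$$

We prove by induction that

$$G_j^\pm=0\quad\text{and}\quad\nabla G_j^\pm=\nabla^2V\,n_j^\pm=0\qquad\text{on }\mathcal M_j^\pm.\tag{5.27}$$

We drop the sign. By $(C_j)$, $G_j$ vanishes on $\mathcal M_j$, and there $\nabla G_j$ is orthogonal to $\mathcal M_j$ and to $T_{j-1}$. For $i<j$ we have $\mathcal M_j\subset\mathcal M_i$, so

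$$n_i\cdot\nabla G_j=n_j\cdot\nabla G_i=0.$$

By (5.26), the vectors $n_1,\dots,n_{j-1},T_{j-1}$ span the same space as $\mathbf e_0,\dots,\mathbf e_{j-1}$. That space is complementary to the tangent space of $\mathcal M_j$. Hence $\nabla G_j=0$.

**Step 3: The gradient constraint.** Regard $k_j-q_j$ as a function of $\Delta\in\Pi$. By (5.27), it vanishes with its gradient on $\Pi_j^+$. The same holds for $k_j-q_j^0$. The second derivatives of the two functions differ by $O(\varepsilon)$. Taylor's theorem and (5.21) give

$$k_j-q_j\ge\big(K^{-1}-O(\varepsilon)\big)\operatorname{dist}(\Delta,\Pi_j^+)^2.\tag{5.28}$$

The same argument applies to $k_j+q_j$. For small $\varepsilon$, therefore, $|V_{y_j}|\le\lambda k_jV_x$ on $\mathcal K$.

**Step 4: The policy.** The consumption rate is $C^*=V_x^{-1/p}$. This function is smooth and homogeneous of degree one near $\mathcal K$, and we extend it to a globally Lipschitz function. The trading rule is a curved version of a family of play operators from the theory of hysteresis [11]. We construct it directly.

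Write the section of $\mathcal K$ at $y$ as $[x^-(y),x^+(y)]$. The *buying path* from $(x^+(y),y)$ follows $T_j^+$, where $j$ is the largest index for which the current point lies in $\mathcal M_j^+$. If $j<d$, this increases $\Delta_{j+1}$ until $\mathcal M_{j+1}^+$ is reached. The path thus stays in $\mathcal M_1^+$ and has at most $d$ smooth pieces, the last of which is a ray. Parametrize it by $d\ell=dx+\lambda k\cdot dy$. Its position component $y^+(\ell)$ is Lipschitz and nondecreasing.

A *buying phase* from $(x,y)\in\mathcal K$ is the solution of

$$\widetilde X(t)=x+\int_0^tY\cdot dF+\int_0^t\big(rX-C^*(X,Y)\big)du,\qquad \ell(t)=\max_{u\le t}\big(\widetilde X(u)-x^+(y)\big)^+,$$

$$Y=y^+(\ell),\qquad X=\widetilde X-\lambda|Y-y|_k.$$

This is an equation for $\widetilde X$ whose coefficients are Lipschitz in the supremum norm, so it has a unique strong solution. We have

$$x^+(Y)-X=x^+(y)+\ell-\widetilde X\ge0,$$

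with equality whenever $\ell$ increases. The phase ends when $X=x^-(Y)$.

A *selling phase* is defined in the same way. Its path starts at $(x^-(y),y)$, follows the vectors $-T_j^-$, is parametrized by $d\ell=-dx+\lambda k\cdot dy$, and is stopped at the origin. We use $\ell(t)=\max_{u\le t}(x^-(y)-\widetilde X(u))^+$, and end the phase when $X=x^+(Y)$.

Alternate the two phases. By (5.27), trading does not change $\hat x$. Hence $\log\hat x(X,Y)$ is an Itô process with bounded coefficients, and the state cannot reach zero or infinity in finite time.

Every complete phase after the first contains a crossing between $x^-(Y)$ and $x^+(Y)$ without trading. During this crossing, $\log\hat x$ changes by at least $\varepsilon/K$. So the phases cannot accumulate. We obtain a solvent policy that stays in $\mathcal K$ and trades as described in (ii).

**Step 5: Optimality.** Along this policy, put

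$$\Lambda=e^{-\beta t}V_x,\qquad\Gamma=e^{-\beta t}V_y,\qquad\vartheta=-\frac{V_{xx}}{V_x}\sigma^\top Y.$$

The process $\vartheta$ is bounded, by homogeneity. Let $\mathcal L=(rx+\alpha\cdot y-C^*)\partial_x+\frac12|y|_\Sigma^2\partial_x^2$. Equation (3.7) holds in a neighborhood of $\mathcal K$, and differentiating it gives

$$(\mathcal L-\beta)V_x=-rV_x,\qquad(\mathcal L-\beta)V_y=-\alpha V_x-\Sigma y\,V_{xx}.$$

By (5.27), trades contribute nothing to Itô's formula for $\nabla V$. Thus (3.4) holds. Step 3 gives $|\Gamma_j|\le\lambda k_j\Lambda$.

For our policy the last integral in (3.5) vanishes, and $\Lambda X+\Gamma\cdot Y=e^{-\beta t}H$. This positive process has bounded relative volatility. Its relative drift is $-C^*V_x/H=-A+O(\varepsilon^2)$. It follows that

$$\mathbb E[e^{-\beta t}H]\le H(0)e^{-At/2},\qquad\mathbb E\int_0^\infty\Lambda C^*dt=\Lambda(0)x+\Gamma(0)\cdot y.$$

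If $p\ne1$, then $V=H/(1-p)$. If $p=1$, then $\mathbb E|V(X,Y)|$ grows at most linearly. In either case, Itô's formula and (3.7) give

$$V(x,y)=\mathbb E\int_0^\infty e^{-\beta t}U(C^*)\,dt.$$

Since $\widetilde U(V_x)=U(C^*)-C^*V_x$, Lemma 3.1 yields

$$v(x',y')\le V(x,y)+\nabla V(x,y)\cdot(x'-x,\ y'-y)\tag{5.29}$$

for every solvent $(x',y')$. Taking $(x',y')=(x,y)$ shows that the policy is optimal and that $v=V$ on $\mathcal K$. ◇

### 5.7 Proofs of the corollaries

PROOF OF COROLLARY 4.5: If the ordering is strict, then $\phi(\bar\theta)=a_0\varepsilon^2/A+O(\varepsilon^4)$. Comparison with (4.2) gives $a_*=a_0$.

As a function of $k$, $a_*$ is a finite limit of infima of affine functions. It is therefore concave, and continuous on $(0,\infty)^d$. By (5.15), any $k$ satisfying Assumption 4.2 is a limit of vectors for which the same ordering is strict. ◇

PROOF OF COROLLARY 4.6: Theorem 4.4 applies, with $h_1\varepsilon=\omega$. By (5.28), $|v_y|<\lambda v_x$ in the interior of $\mathcal K$. By (5.27) and (5.29), an immediate trade to the boundary of $\mathcal K$ is optimal from every strictly solvent point outside it. So the interior of $\mathcal P_\lambda$ is the no-trade interval.

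Analyticity allows us to find the coefficients by matching powers. Write $\theta=\bar\theta(1+\omega z)$ and $\phi'(\theta)=\frac32\lambda Q(z)$. With $\bar\phi=\phi(\bar\theta)$, define $E$ by

$$A_2\Big(\bar\phi+\frac{1-p}{2p}\bar\phi^2\Big)=\frac p2\omega^2\big(1+E\omega^2+O(\omega^4)\big).\tag{5.30}$$

Equation (3.8) becomes

$$(1+\omega z)^4Q'+2\omega\big(A_1+(A_1+p)\omega z\big)Q+z^2=1+E\omega^2+2A_2\omega^2\int_0^zQ+O(\omega^3).$$

At the endpoints, $Q=\pm\frac23+O(\omega^3)$ and $Q'=O(\omega^3)$. Expanding $Q=Q_0+\omega Q_1+\omega^2Q_2+\cdots$, we obtain

$$Q_0=z-\frac{z^3}3,\qquad Q_1=(1-z^2)^2+A_1\Big(\frac56-z^2+\frac{z^4}6\Big).$$

The endpoints are therefore $z=\pm1-\frac23A_1\omega+O(\omega^2)$, and the conditions there require $Q_2(\pm1)=\mp\frac49A_1^2$. Next,

$$Q_2'=E+2A_2\int_0^zQ_0-4zQ_1'-6z^2Q_0'-2A_1Q_1-2(A_1+p)zQ_0.$$

Averaging over $[-1,1]$ gives

$$-\frac49A_1^2=E+\frac{3A_2}{10}+\frac43+\frac{8(A_1-p)}{15}-\frac{16A_1^2}{15}.$$

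This is the stated value of $E$. Solving (5.30) for $\bar\phi$ completes the proof. ◇

## References

[1] BICHUCH, M. and SHREVE, S., Utility maximization trading two futures with transaction costs, *SIAM J. Financial Math.* **4**, 26–85 (2013).

[2] BURGER, M., MÖLLER, M., BENNING, M. and OSHER, S., An adaptive inverse scale space method for compressed sensing, *Math. Comp.* **82**, 269–299 (2013).

[3] CAI, J., ROSENBAUM, M. and TANKOV, P., Asymptotic lower bounds for optimal tracking: a linear programming approach, *Ann. Appl. Probab.* **27**, 2455–2514 (2017).

[4] CHEN, X. and QIAN, S., Regularity of concave singular control value functions, arXiv:2609.23028 (2026).

[5] CHOI, J.H., Asymptotic analysis for Merton's problem with transaction costs in power utility case, arXiv:1309.3721 (2013).

[6] CVITANIĆ, J. and KARATZAS, I., Hedging and portfolio optimization under transaction costs: a martingale approach, *Math. Finance* **6**, 133–165 (1996).

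[7] GERHOLD, S., MUHLE-KARBE, J. and SCHACHERMAYER, W., Asymptotics and duality for the Davis and Norman problem, *Stochastics* **84**, 625–641 (2012).

[8] JANEČEK, K. and SHREVE, S., Futures trading with transaction costs, *Illinois J. Math.* **54**, 1239–1284 (2010). Statements are quoted from the version of November 27, 2007.

[9] JEON, J., KIM, T. and OH, J., Optimal consumption and trading with CRRA utility and proportional costs on two stocks, arXiv:2612.21309 (2026).

[10] KALLSEN, J. and LI, S., Portfolio optimization under small transaction costs: a convex duality approach, arXiv:1309.3479 (2013).

[11] KRASNOSEL'SKII, M.A. and POKROVSKII, A.V., *Systems with Hysteresis*, Springer, 1989.

[12] LIU, H., Optimal consumption and investment with transaction costs and multiple risky assets, *J. Finance* **59**, 289–338 (2004).

[13] MENALDI, J.-L. and TAKSAR, M., Optimal correction problem of a multidimensional stochastic system, *Automatica* **25**, 223–232 (1989).

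[14] POSSAMAÏ, D., SONER, H.M. and TOUZI, N., Homogenization and asymptotics for small transaction costs: the multidimensional case, *Comm. Partial Differential Equations* **40**, 2005–2046 (2015).

[15] ROGERS, L.C.G., Why is the effect of proportional transaction costs $O(\delta^{2/3})$?, in *Mathematics of Finance*, Contemp. Math. **351**, 303–308 (2004).

[16] SONER, H.M. and TOUZI, N., Homogenization and asymptotics for small transaction costs, *SIAM J. Control Optim.* **51**, 2893–2921 (2013).
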